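# Active Learning for Deep Graph Convolutional Networks on Gaussian Features via Neighborhood Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning methods for Graph Convolutional Networks (GCNs) usually spread their labels over the graph, and their analyses leave open whether an accurate classifier can be computed from those labels. We study this question for bias-free ReLU GCNs with softmax labels, on $n$ nodes with independent standard Gaussian features in dimension $d$. Depth, width, number of classes, weight norms, maximum degree and accuracy $\epsilon$ are arbitrary constants. We show that labeling whole neighborhoods, $O(d)$ nodes in total, lets an algorithm come within $\epsilon$ of the Bayes error in $O(d^3+nd)$ time. The weights may be arbitrarily degenerate, and the hidden constant is not explicit.

There are two further restrictions. For each choice of weights, a set of inverse temperatures of measure at most $\epsilon$ is excluded. Also, the graph convolution must not be locally invertible, which is the case, for example, on leafless graphs of large girth. With two layers it suffices to have no isolated nodes.

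In contrast, when the labeled nodes are far apart in a graph of polynomial size, low-degree polynomials need $d^{\Omega(h)}$ labels at width $h$, at every temperature. We give graphs on which this applies to random sampling, and to greedy K-Center and exact K-Medoids on propagated features.

## 1 Introduction

Graph Convolutional Networks (Kipf & Welling, 2017) are a standard tool for node classification. In a typical application the graph and the features are cheap, while each label needs an expert. One would like to choose a small set of nodes, label it once, and obtain a classifier that is accurate on the whole graph.

Active Learning (AL) methods for this task favor nodes that are representative and unlike one another. The FeatProp method of Wu et al. (2019) labels the K-Medoids centers of the propagated features, and comes with a bound on the classification loss in terms of the clustering cost. That analysis models each ReLU as firing with probability $1/2$, and takes a network with zero training loss as given. This leaves open which nodes, and how many, must be labeled so that a nonlinear GCN can be learned efficiently.

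The main obstacle is computational. Without a graph, learning a ReLU network from class labels is hard for statistical query algorithms, even with one hidden layer and Gaussian inputs (Goel et al., 2020).

We show that a graph can remove this obstacle at every depth, provided the labels are placed next to each other. The last convolution of a GCN usually makes its logits redundant: a linear combination of the logits around a node equals that node's logit plus independent noise. Neighboring labels therefore reveal second moments of the logit, which a single binary label does not. Our results, all for Gaussian features and bias-free networks, are as follows.

- We give a one-step selection rule with $O(d)$ labels, and a learner whose running time is a fixed polynomial, for GCNs of any constant size and norm. For all but a small set of temperatures, its error exceeds the Bayes error by at most $\epsilon$ plus the fraction of nodes that lack a redundant, bounded-degree neighborhood (Theorem 1). The dependence on $d$ is optimal (Proposition 1).
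- With two layers the last term disappears, as soon as a large enough multiple of $d$ non-isolated nodes have bounded-degree neighborhoods. The rest of the graph is arbitrary.
- On bounded-degree graphs of polynomial size, selections whose nodes are far apart need $d^{h/4-o(1)}$ labels in the low-degree model, for each width $h$ divisible by four (Theorem 2). This can happen to FeatProp even when its clustering cost is zero.

## 2 Related Works

**Active Learning (AL)** for neural networks often rests on coverage. Sener & Savarese (2018) apply K-Center to learned representations. On graphs, Cai et al. (2017) combine uncertainty, density and centrality, Wu et al. (2019) cluster propagated features, and Zhang et al. (2021) maximize a diversified influence. These works do not bound the time needed to reach a given error. We adopt the one-step setting of Wu et al.

**Graph Neural Networks (GNNs)** have learning guarantees mostly in shallow or linear cases. The closest is that of Zhang et al. (2020), who learn from $\tilde O(d)$ labeled nodes with Gaussian features. Their network has one convolution and equal positive output weights, and their bound depends on the condition number of the weights. Awasthi et al. (2021) analyze gradient descent for one-round ReLU networks and deep linear ones. Chen et al. (2026) prove statistical risk bounds for semi-supervised GNN regression. We know of no earlier learner for deep nonlinear GCNs from class labels whose exponent in $d$ is independent of the network and the accuracy.

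**Learning ReLU networks** from real-valued outputs is fixed-parameter tractable (Chen et al., 2021). Class labels are harder (Goel et al., 2020). Our learner grows a subspace using spectral statistics filtered by the directions already found. This scheme is taken from Chen et al. (2021), Damian et al. (2025) and Diakonikolas et al. (2025). Our contribution is to prove that it cannot stall on the joint labels of a GCN neighborhood. The idea that correlated examples make learning easier appears in Bshouty et al. (2005). Our hard network is that of Diakonikolas et al. (2020), analyzed in the low-degree framework (Kunisky et al., 2019) with a Gaussian product bound in the spirit of Taqqu (1977).

## 3 Preliminaries

Let $G=([n],E)$ be a simple undirected graph, and let $B_r(i)$ be the set of nodes within distance $r$ of $i$. The feature matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries and rows $x_i$. Each node has a label $y_i\in[C]$. An algorithm sees $G$ and $X$, requests some labels, and outputs a prediction $\hat y_i$ for every node. Its loss is
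$$l=\frac1n\sum_{i=1}^n\mathbf 1[\hat y_i\ne y_i].$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the projector onto a subspace $V$, and $P_V^\perp=I-P_V$.

### 3.1 Graph Neural Network Framework

Let $A$ be the adjacency matrix and $S_{ij}=(A+I)_{ij}/\sqrt{(1+\deg i)(1+\deg j)}$, so that $\|S\|\le1$. We use the GCN of Kipf & Welling, whose last layer is a convolution. With $K\ge2$ layers, its logits $L\in\mathbb R^{n\times C}$ are given by
$$X^{(0)}=X,\qquad X^{(k+1)}=\mathrm{ReLU}(SX^{(k)}\Theta_k),\qquad L=SX^{(K-1)}\Theta_{K-1}.$$
The weights $\Theta$ are *admissible* if the hidden layers have width $h$ and $\|\Theta_k\|\le R$ for all $k$. Given $X$, the labels are independent, with
$$y_i\sim\eta(i)=\mathrm{softmax}(\beta L_i).$$
The weights and the inverse temperature $\beta\in(0,1]$ are unknown. Since $R$ is arbitrary, this covers any bounded range of inverse temperatures. The Bayes error is $l^*=\frac1n\sum_i\mathbb E[1-\max_c\eta_c(i)]$.

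### 3.2 Redundant Nodes

A node $o$ is *redundant* if some $w\in\mathbb R^n$ satisfies
$$w_o=1,\qquad (Sw)_a=0\quad\text{for all }a\in B_{2K-1}(o).\tag{1}$$
Equivalently, $S$ maps no vector supported on $B_{2K-1}(o)$ to the basis vector $e_o$. In this sense the convolution is not locally invertible at $o$.

Replacing $S$ by $A+I$ does not change the condition. Hence $o$ is redundant in each of these cases.

- The ball $B_{2K}(o)$ induces a tree, and all nodes of $B_{2K-1}(o)$ have degree at least two. Work outward from $o$, and satisfy each node's equation by setting $w$ at one of its children.
- Near $o=0$ the graph is the grid $\mathbb Z^r$. Take $w_x=\operatorname{Re}z^{x_1}$, where $z+1/z=1-2r$.
- Another node $j$ has the same closed neighborhood as $o$. Take $w=e_o-e_j$.

Fix a degree bound $\Delta$. A node $o$ is *good* if all nodes of $B_{3K}(o)$ have degree at most $\Delta$ and $o$ is redundant. When $K=2$, we require only that $o$ be non-isolated, in place of redundant. Let $\gamma$ be the fraction of nodes that are not good.

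If $\Delta$ is the maximum degree, then $\gamma=0$ on graphs with minimum degree at least two and girth above $4K+1$. Also $\gamma\to0$ on large square grids, and in probability on random $\Delta$-regular graphs with $\Delta\geq 3$.

## 4 Active Learning Strategy & Theoretical Analysis

All labels are requested in one step. Section 4.1 gives the algorithm, Section 4.2 its guarantee, and Section 4.3 the comparison with coverage-based selection.

### 4.1 Node Selection via Neighborhood Labeling

The *patch* of a good node $o$ is $B_{3K}(o)$. It has $N\le N_0=(\Delta+1)^{3K}$ nodes. Its *type* is the isomorphism class of the induced subgraph, rooted at $o$, with each node marked by its degree in $G$. The number $J$ of possible types depends only on $K$ and $\Delta$. We identify patches of the same type by isomorphisms.

The logits on $B_{2K}(o)$ depend only on the type and on the features in the patch. So disjoint patches of one type give independent copies of a pair $(X,Y)$, where now $X\in\mathbb R^{N\times d}$ and $Y$ lists the labels on $B_{2K}(o)$. Put $\operatorname{cas}=\cos+\sin$. For a label pattern $y$ and $Q\in\mathbb R^{N\times d}$, define
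$$T(X)=\big[\,X^\top,\ \ X^\top X-NI_d\,\big],\qquad M_y(\beta,Q)=\mathbb E\big[\mathbf 1[Y=y]\operatorname{cas}\langle Q,X\rangle\,T(X)\big].\tag{2}$$
Both are $d\times(N+d)$ matrices.

**Algorithm 1: Active Learning with Neighborhood Labeling**

*Input:* $G$, $X$, and parameters $m,m',\tau,\delta$.

1. Call a type *rare* if it has fewer than $(h+1)mN_0^2$ nodes, and *common* otherwise. Select every good node of a rare type. For each common type, greedily choose $(h+1)m$ roots of that type at pairwise distance above $6K$, and select $B_{2K}(o)$ for each root $o$.
2. Draw $m'$ validation nodes independently and uniformly from the unselected nodes, if any remain. Request the labels of all selected and validation nodes.
3. For each common type, split its roots into $h+1$ batches of size $m$. Start from a matrix $U$ with no columns, and let $V$ denote its column space. For each batch in turn:
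   - Compute the batch average $\hat M$ estimating $M_y(\beta,\Xi U^\top)$, for every $y$ and every $\Xi$ in a $\tau/(8\sqrt{N_0})$-net of the unit Frobenius ball of $\mathbb R^{N\times\dim V}$.
   - If all of these satisfy $\|P_V^\perp\hat M\|\le\tau/2$, stop. Otherwise append to $U$ a top left singular vector of one violating matrix $P_V^\perp\hat M$.
4. Let $\bar U$ be an orthonormal basis of the sum $\bar V$ of the resulting subspaces. Consider the GCNs with weights $(\bar U\Theta_0',\Theta_1',\dots,\Theta_{K-1}')$, where each $\Theta_k'$ ranges over a $\delta$-net of the spectral-norm ball of radius $R$. Choose one whose largest logit makes the fewest validation errors.

*Output:* the known label at each labeled node, and the chosen GCN's prediction elsewhere.

### 4.2 Theoretical Analysis of Classification Loss Bound

**Theorem 1.** *Consider the Gaussian model of Section 3, and fix $K\ge2$, $h$, $C$, $R$, $\Delta$ and $\epsilon\in(0,1)$. There are a constant $c_0$ depending only on these, and a choice of parameters with $m=O(d)$, such that Algorithm 1 requests at most $c_0d$ labels and uses at most $c_0(d^3+nd+|E|)$ operations.*

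*For every admissible $\Theta$ there is a set $\mathcal B_\Theta\subset(0,1]$ of Lebesgue measure at most $\epsilon$ such that, for every $\beta\in(0,1]\setminus\mathcal B_\Theta$ and every graph,*
$$\mathbb E\,l\le l^*+\gamma+\epsilon.$$
*If $K=2$ and the graph has at least $c_0d$ good nodes, then $\mathbb E\,l\le l^*+\epsilon$ for the same $\beta$.*

Operations are on real numbers, and a singular value decomposition counts as $O(d^3)$ of them. The constant $c_0$ comes from a compactness argument, and we do not estimate it.

The proof, in Appendix A, shows that step 3 cannot stop while a relevant direction is missing. For small $\beta$, a rescaled label is a nearly unbiased estimate of its logit. By (1), the labels around $o$ give a second estimate of $L_o$, so products of labels measure its variance. Homogeneity of ReLU then turns any unexplained variance into a signal in (2). Analytic continuation carries this conclusion from small $\beta$ to all but countably many $\beta$.

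Excluding a few temperatures does not remove the hard networks, since the one in Theorem 2 below is hard at every $\beta$. The label count is also optimal in $d$.

**Proposition 1.** *Let $n\ge d$, and let the logits be $(f_i,-f_i)$, where $f=S^KX\theta$ and $\theta\sim N(0,I_d/d)$. Every algorithm that requests at most $b$ labels, even adaptively and with unlimited computation, has $\mathbb E\,l\ge\frac12-3\sqrt{b/d}$.*

This network is a GCN of width two. For fixed $\beta$ and bounded degree, its Bayes error is bounded away from $1/2$.

### 4.3 Why not K-Medoids

Call a set of nodes *scattered* if its pairwise distances exceed $2K$. Fix an even $k\ge2$, put $v_t=(\cos\frac{\pi t}k,\sin\frac{\pi t}k)$, and define
$$\varphi(z)=\sum_{t=0}^{2k-1}(-1)^t\,\mathrm{ReLU}\langle v_t,z\rangle,\qquad f=S^{K-1}\varphi(SX\Omega).\tag{3}$$
Here $\varphi$ acts on rows, and $\Omega\in\mathbb R^{d\times2}$ has independent $N(0,1/d)$ entries. The classes are $\pm1$ and the logits are $(f_i,-f_i)$.

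The identity $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$ makes this a GCN of width $h=2k$. It is admissible with $R=2\sqrt k$, with probability tending to one as $d\to\infty$. For fixed $\beta$ and bounded degree, its Bayes error stays below $1/2$ by a constant (Appendix B).

A *normalized polynomial of degree $D$* in the labels of a set $\mathbf s$ is
$$\Phi=\sum_{\mathbf t\subseteq\mathbf s,\ |\mathbf t|\le D}\Phi_{\mathbf t}\prod_{j\in\mathbf t}y_j,\qquad\sum_{\mathbf t}\Phi_{\mathbf t}^2\le1.$$
Both $\mathbf s$ and the coefficients may depend arbitrarily on $G$ and $X$. Bounds for such polynomials are standard evidence of computational hardness, although they do not cover all efficient algorithms.

**Theorem 2.** *Let $G$ have $n\ge2$ nodes and maximum degree at most $\Delta$, and let the labels come from (3). There is $c_1=c_1(K,\Delta)$ such that the following holds with probability at least $1-1/n$ over $X$. For every $\beta$, every scattered set $\mathbf s$ of size $b\ge1$, and every $D$ with*
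$$\lambda:=b\Big(c_1(D+1)^2\sqrt{(\log n)/d}\Big)^k\le\tfrac12,$$
*every normalized polynomial $\Phi$ of degree $D$ satisfies*
$$\big|\mathbb E[\Phi\mid X]-\Phi_\emptyset\big|\le\sqrt{2\lambda},\qquad\big|\mathbb E[y_i\Phi\mid X]\big|\le\sqrt{2\lambda}.$$
*Here $i$ is any node at distance above $2K$ from $\mathbf s$.*

Suppose that $n\le d^{O(1)}$, $D=d^{o(1)}$ and $b\le d^{h/4-a}$ for a fixed $a>0$. Then $\lambda\to0$. Such polynomials can neither tell the labels from fair coins nor predict a distant node. On an edgeless graph every set is scattered, which is evidence that Theorem 1 needs some condition on the graph.

Theorem 2 applies to the following rules, as verified in Appendix B.

- **Random.** On a cycle with $n\gg b^2$, a uniform sample is scattered with high probability.
- **K-Center.** On a cycle with $n>(4K+1)b$ and $\log n=o(d)$, greedy K-Center on the rows of $S^KX$ is scattered with high probability.
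- **FeatProp.** On $b$ disjoint triangles, exact K-Medoids on the rows of $S^KX$ has cost zero and is scattered. At an unlabeled node, no normalized polynomial of degree $D$ beats copying the medoid's label by more than $2\sqrt\lambda$ in correlation. Copying falls short of the Bayes rule by a constant.

All three graphs have $\gamma=0$. On each of them, Algorithm 1 approaches the Bayes error with $O(d)$ labels for most $\beta$, whatever the constant $h$.

## 5 Conclusion

For bias-free GCNs on Gaussian features, the placement of labels affects what can be computed from them. On bounded-degree graphs with redundant nodes, labeled neighborhoods allow efficient learning at any fixed depth and width from $O(d)$ labels, outside a small set of temperatures. For scattered labels, the low-degree exponent grows with the width. The result is theoretical, and we make no claim that Algorithm 1 is practical. It remains open to bound $c_0$ explicitly, to remove the exceptional temperatures, and to allow biases or non-Gaussian features.

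## A Proof of Theorem 1

Replacing $\Theta_{K-1}$ by $\Theta_{K-1}(I-\frac1C\mathbf 1\mathbf 1^\top)$ preserves admissibility and the label distribution. We may therefore assume that $\Theta_{K-1}\mathbf 1=0$, so each row of $L$ sums to zero. Let $W$ be the column space of $\Theta_0$.

In Sections A.1–A.3 we fix the type of a good node $o$, and $(X,Y)$ refers to one patch. Each $L_j$ with $j\in B_{2K}(o)$ is a Lipschitz, positively homogeneous function of $X$. Hence
$$\Pr[Y=y\mid X]=p_y(\beta X),\qquad p_y(X)=\prod_{j\in B_{2K}(o)}\mathrm{softmax}(L_j(X))_{y_j}.$$
We use two observations.

**Analyticity.** The matrix $M_y(\beta,Q)$ is jointly real-analytic in $\beta>0$ and $Q$. To see this, substitute $X'=\beta X$ in (2). The bounded factor $p_y(X')$ no longer involves the parameters. The remaining factors are holomorphic for $|\arg\beta|<\pi/4$ and complex $Q$, with a locally uniform integrable bound.

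**Uniqueness.** Let $g$ be an integrable function of $XP_V$, with $\mathbb E[g\operatorname{cas}\langle QP_V,X\rangle]=0$ for all $Q$. Then $g=0$ almost surely. This follows by using $\pm Q$ and the uniqueness of Fourier transforms.

Say that a subspace $V$ *absorbs* a function $f$ if, for every $Q$, all columns of $\mathbb E[f(X)\operatorname{cas}\langle QP_V,X\rangle T(X)]$ lie in $V$. Call $V$ *$\beta$-closed* if it absorbs $p_y(\beta\,\cdot)$ for every $y$.

Let $W_0$ be the orthogonal complement of the subspace
$$\{e\in\mathbb R^d:\ L_o(X+ae^\top)=L_o(X)\text{ for all }X\text{ and all }a\in\mathbb R^N\}.$$
Then $V\supseteq W_0$ if and only if $L_o(X)=L_o(XP_V)$ for all $X$.

### A.1 Closed subspaces contain the relevant directions

**Lemma 1.** *Suppose that $V$ absorbs $L_{jc}$ for all $j\in B_{2K}(o)$ and $c\in[C]$, and absorbs $L_{oc}L_{jc}$ whenever also $j\ne o$. Then $V\supseteq W_0$.*

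*Proof.* Let $f$ be one of these functions. It is continuous and positively homogeneous of degree $p\in\{1,2\}$. Put $Z=XP_V^\perp$. For a matrix $x$ with rows in $V$, define $q(x,\sigma)=\mathbb E f(x+\sigma Z)$. Differentiating the Gaussian density gives
$$\partial_\sigma q(x,1)=\mathbb E\big[f(x+Z)\,(\|Z\|_F^2-N\dim V^\perp)\big].$$
The last factor equals $\operatorname{tr}\big(P_V^\perp(X^\top X-NI)\big)$. So absorption and uniqueness give $\partial_\sigma q(x,1)=0$ for almost every $x$, and by continuity for every $x$.

By homogeneity, $\partial_\sigma q(x,\sigma)=\sigma^{p-1}\partial_\sigma q(x/\sigma,1)=0$ for all $\sigma>0$. Thus $q(x,1)=q(x,0)$, that is,
$$\mathbb E[f(X)\mid XP_V]=f(XP_V).$$
Applying this to the logits and to their products yields
$$\operatorname{Cov}(L_{oc},L_{jc}\mid XP_V)=0\qquad\text{for }j\in B_{2K}(o)\setminus\{o\}.\tag{4}$$

*Suppose that $o$ is redundant.* Take $w$ from (1) and set it to zero outside $B_{2K}(o)$, which preserves (1). With $H=X^{(K-1)}\Theta_{K-1}$, we have
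$$\sum_jw_jL_j=\sum_a(Sw)_aH_a.$$
Only nodes $a$ at distance at least $2K$ from $o$ contribute, and $H_a$ depends only on the features in $B_{K-1}(a)$. The sum therefore uses no features in $B_K(o)$, while $L_o$ uses only those. The rows of $X$ remain independent given $XP_V$. Together with (4), this gives
$$0=\operatorname{Cov}\Big(L_{oc},\sum_jw_jL_{jc}\,\Big|\,XP_V\Big)=\operatorname{Var}(L_{oc}\mid XP_V).$$
So $L_o(X)=L_o(XP_V)$ almost surely, and everywhere by continuity.

*Suppose instead that $K=2$ and $o$ has a neighbor $j$.* Put $\phi(z)=\Theta_1^\top\mathrm{ReLU}(\Theta_0^\top z)$, and write $(SX)_a=\|S_a\|z_a$. The $z_a$ are standard Gaussian vectors with cross-covariances $\rho_{aa'}I$, where $\rho_{aa'}\ge0$. Let $\psi(z)=\phi_c(z)-\mathbb E[\phi_c(z)\mid P_Vz]$. Taking expectations in (4) gives
$$0=\sum_{a,a'}S_{oa}S_{ja'}\|S_a\|\|S_{a'}\|\;\mathbb E[\psi(z_a)\psi(z_{a'})].$$
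Every term is nonnegative by fact (G4) of Appendix D. The term $a=a'=o$ forces $\psi=0$ almost everywhere. Hence $\phi(z)=\phi(P_Vz)$ for all $z$, and again $V\supseteq W_0$. ∎

**Lemma 2.** *There is $\beta_0>0$, depending on the weights, such that for $0<\beta<\beta_0$ every $\beta$-closed subspace contains $W_0$.*

*Proof.* Otherwise there are $\beta_t\to0$ and $\beta_t$-closed subspaces $V_t\not\supseteq W_0$. Pass to a subsequence along which $P_{V_t}\to P_V$. Define
$$g^t_{jc}=\frac C{\beta_t}\Big(\mathrm{softmax}(\beta_tL_j)_c-\frac1C\Big).$$
Softmax is 1-Lipschitz, and its Jacobian at zero is $\frac1C(I-\frac1C\mathbf 1\mathbf 1^\top)$. So $|g^t_{jc}|\le C\|L_j\|$ and $g^t_{jc}\to L_{jc}$. The gradients of $g^t_{jc}$ are uniformly bounded and converge almost everywhere to those of $L_{jc}$.

Each $g^t_{jc}$ is the conditional mean of a function of $Y$. The same holds for $g^t_{oc}g^t_{jc}$ when $j\ne o$, because the labels are conditionally independent. Thus $V_t$ absorbs these functions. By dominated convergence, $V$ satisfies the hypothesis of Lemma 1, so $V\supseteq W_0$.

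We now transfer this inclusion to $V_t$. Let $\nabla_u$ denote the gradient in row $u$, and put
$$v^t(Q,u,c)=\mathbb E\big[\operatorname{cas}\langle QP_{V_t},X\rangle\,\nabla_ug^t_{oc}\big].$$
This vector lies in $W_0$, since $g^t_{oc}$ is a function of $L_o$. By Stein's identity (G1), it differs from $\mathbb E[g^t_{oc}\operatorname{cas}\langle QP_{V_t},X\rangle x_u]$ by a multiple of row $u$ of $QP_{V_t}$. Both of these lie in $V_t$, the first by absorption. Hence $v^t(Q,u,c)\in V_t\cap W_0$.

The limits $v(Q,u,c)=\mathbb E[\operatorname{cas}\langle QP_V,X\rangle\nabla_uL_{oc}]$ span $W_0$. Indeed, let $e\in W_0$ be orthogonal to all of them. Each $\langle e,\nabla_uL_{oc}\rangle$ is a bounded function of $XP_V$, because $V\supseteq W_0$. By uniqueness it vanishes almost everywhere. Since $L_o$ is Lipschitz, it follows that $e\in W_0^\perp$, so $e=0$.

Choose a basis of $W_0$ among the limits. For large $t$, the corresponding vectors $v^t$ still form a basis of $W_0$, and they lie in $V_t$. This is a contradiction. ∎

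**Lemma 3.** *For all but countably many $\beta>0$, every $\beta$-closed subspace contains $W_0$.*

*Proof.* Let $\mathcal V$ be the vector space of real-analytic curves $v:(0,\infty)\to\mathbb R^d$ such that, for each $\beta$, the point $v(\beta)$ lies in every $\beta$-closed subspace. Put $\mathcal V(\beta)=\{v(\beta):v\in\mathcal V\}$.

We claim that $\mathcal V(\beta_1)$ is $\beta_1$-closed for every $\beta_1$. A matrix with rows in $\mathcal V(\beta_1)$ equals $Q(\beta_1)$ for some curve $Q(\cdot)$ whose rows belong to $\mathcal V$. The columns of $M_y(\beta,Q(\beta))$ are analytic in $\beta$. They lie in every $\beta$-closed subspace, because the rows of $Q(\beta)$ do. So these columns are curves in $\mathcal V$, and evaluating them at $\beta_1$ proves the claim. By Lemma 2, $\mathcal V(\beta)\supseteq W_0$ for $\beta<\beta_0$.

Let $r=\max_\beta\dim\mathcal V(\beta)$, and choose $v_1,\dots,v_r\in\mathcal V$ that are independent at some point. Their Gram determinant is analytic and not identically zero, so its zero set $\mathcal Z$ is countable. For $\beta\notin\mathcal Z$, their values form a basis of $\mathcal V(\beta)$.

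Fix $e\in W_0$. The Gram determinant of $v_1(\beta),\dots,v_r(\beta),e$ vanishes on $(0,\beta_0)\setminus\mathcal Z$, and therefore vanishes identically. So $e\in\mathcal V(\beta)$ for every $\beta\notin\mathcal Z$. By definition, $\mathcal V(\beta)$ lies in every $\beta$-closed subspace. ∎

### A.2 A bound uniform in the weights and the dimension

Define the remaining signal and the approximation error of $V$ by
$$\operatorname{sig}(V)=\max_y\max_{\|Q\|_F\le1}\|P_V^\perp M_y(\beta,QP_V)\|,\qquad\operatorname{err}(V)=\max_{\|X\|_F\le1}\|L_o(X)-L_o(XP_V)\|.$$
Both are continuous in $(\Theta,\beta,P_V)$. By analyticity in $Q$, we have $\operatorname{sig}(V)=0$ exactly when $V$ is $\beta$-closed.

Let $\mathcal B(\Theta,\tau,\delta)$ be the set of $\beta\in(0,1]$ for which some $V$ with $\dim V\le h$ has $\operatorname{sig}(V)\le\tau$ and $\operatorname{err}(V)\ge\delta$. The projectors form a compact set, so $\mathcal B(\Theta,\tau,\delta)$ is closed in $(0,1]$.

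**Lemma 4.** *For every $\delta>0$ there is $\tau\in(0,1]$, independent of $d$, such that $\mathcal B(\Theta,\tau,\delta)$ has measure at most $\delta$ for every admissible $\Theta$.*

*Proof.* We first reduce to $d\le2h$. If $d>2h$, rotate $W$ into the first $2h$ coordinates. Any $V$ with $\dim V\le h$ can be moved into those coordinates by an orthogonal map that fixes $W$ pointwise. This preserves $\operatorname{sig}$ and $\operatorname{err}$.

The other columns of $X$ are then independent of $Y$ and of the first $2h$ columns. Every entry of $M_y(\beta,QP_V)$ that involves them is zero. Deleting them changes neither $\operatorname{sig}$ nor $\operatorname{err}$. It therefore suffices to treat each fixed $d\le2h$, where the admissible weights form a compact set.

Suppose the claim fails. Then there are $\Theta^t\to\Theta$ and $\tau_t\to0$ such that each $\mathcal B(\Theta^t,\tau_t,\delta)$ has measure above $\delta$. The points lying in infinitely many of these sets have measure at least $\delta$. Choose such a point $\beta$ outside the countable set that Lemma 3 assigns to $\Theta$.

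Along a subsequence, the witnessing subspaces converge to some $V$. At $(\Theta,\beta)$, continuity gives $\operatorname{sig}(V)=0$ and $\operatorname{err}(V)\ge\delta$. This contradicts Lemma 3. ∎

### A.3 Finding the subspace

**Lemma 5.** *For all $\tau,\delta\in(0,1]$ there is $c_2\ge1$, independent of $d$, $\Theta$ and $\beta$, with the following property. If $m\ge c_2d$, then with probability at least $1-\delta$, step 3 stops with $\dim V\le h$ and $\operatorname{sig}(V)\le\tau$.*

*Proof.* For unit vectors $u,v$, a direct computation gives $\mathbb E(u^\top T(X)v)^2\le2N$. The function $\operatorname{cas}$ is bounded by $\sqrt2$ and is $\sqrt2$-Lipschitz. With $\Lambda=2\sqrt{N_0}$, Cauchy–Schwarz gives
$$\|M_y(\beta,Q)\|\le\Lambda,\qquad\|M_y(\beta,Q)-M_y(\beta,Q')\|\le\Lambda\|Q-Q'\|_F.\tag{5}$$
Moreover $P_W^\perp M_y(\beta,QP_W)=0$, since $P_W^\perp T(X)$ has mean zero given $XP_W$ and $Y$.

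Choose $\xi\in(0,\tau/4]$ so small that $\frac\xi{2\Lambda}(1+4\Lambda/\tau)^{h+1}<1$. Condition on the earlier batches, which fixes $U$. For each estimate $\hat M$ with mean $M$, the quantity $u^\top(\hat M-M)v$ is an average of $m$ independent centered variables with sub-exponential norm $O(N_0)$. Bernstein's inequality (G3) and $1/4$-nets of the two unit spheres give
$$\Pr\big[\|\hat M-M\|>\xi\big]\le2\cdot9^{2d+N_0}\exp(-cm\xi^2/N_0^2)$$
for an absolute constant $c>0$. The number of estimates is bounded independently of $d$. So for large $c_2$, all of them are $\xi$-accurate with probability at least $1-\delta$. Assume this event.

Let $\alpha_t=\|P_W^\perp U\|$ after $t$ columns have been appended, with $\alpha_0=0$. Let $M=M_y(\beta,\Xi U^\top)$. Comparing $\Xi U^\top$ with $\Xi U^\top P_W$ in (5) shows that $\|P_W^\perp M\|\le\Lambda\alpha_t$. An appended column has the form
$$e=\frac{P_V^\perp\hat Mv}s=\frac{P_V^\perp(\hat M-M)v+Mv-P_VMv}s,\qquad\|v\|=1,\quad s>\tau/2.$$
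Hence $\|P_W^\perp e\|\le\frac2\tau(\xi+2\Lambda\alpha_t)$, and
$$\alpha_{t+1}\le(1+4\Lambda/\tau)\alpha_t+2\xi/\tau.$$

If $h+1$ columns were appended, our choice of $\xi$ would give $\alpha_{h+1}<1$. Then $P_W$ would be injective on a space of dimension $h+1$, although $\dim W\le h$. So the procedure stops with $\dim V\le h$. The stopping rule, the net and (5) then give $\operatorname{sig}(V)\le\tau/2+\xi+\tau/4\le\tau$. ∎

### A.4 Completing the proof

We return to the whole graph. Put
$$c_3=(2N_0+KR^{K-1})\sqrt{(J+1)h},\qquad\delta=\frac\epsilon{J+4c_3+2}.$$
Choose $\tau$ so that Lemma 4 holds for all $J$ types, and take $m=\lceil c_2d\rceil$ so that Lemma 5 does too. Let $\mathcal B_\Theta$ be the union of the sets $\mathcal B(\Theta,\tau,\delta)$ over the types. Its measure is at most $J\delta\le\epsilon$.

The number of candidates in step 4 is bounded independently of $d$ and $G$. By (G3), we can choose a constant $m'$ with the following property. Given $X$ and all labels, the expected largest difference between a candidate's validation error and its error rate on the unselected nodes is at most $\delta$.

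**Cost.** A path of length at most $6K$ between two good nodes visits only nodes of degree at most $\Delta$. Each chosen root therefore excludes at most $N_0^2$ possible roots, and the greedy choice in step 1 succeeds. The number of labels is at most $J(h+1)mN_0^2+m'=O(d)$. Steps 1 and 2 take $O(n+|E|)$ operations, step 3 takes $O(d^3)$, and step 4 takes $O(nd+|E|)$.

**Approximation.** Fix $\beta\notin\mathcal B_\Theta$. If no type is common, every good node is labeled and $l\le\gamma$. Otherwise $n\ge m\ge d$. By Lemmas 4 and 5, with probability at least $1-J\delta$ every common type yields a subspace $V$ with $\dim V\le h$ and $\operatorname{err}(V)<\delta$. Work on this event.

Let $\mathcal I$ be the set of nodes of common type, and let $\Pi$ project onto $\bar V+W$. Take $i\in\mathcal I$, with subspace $V$. By homogeneity, every matrix $X'$ satisfies
$$\|L_i(X')-L_i(X'P_V)\|\le\delta\|X'_{B_{3K}(i)}\|_F.$$
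Apply this to $X'=X\Pi$ and to $X'=XP_{\bar V}$. In both cases $X'P_V=XP_V$, and $L(X\Pi)=L(X)$. Each node lies in at most $N_0$ patches of good nodes, so
$$\Big(\sum_{i\in\mathcal I}\|L_i(X)-L_i(XP_{\bar V})\|^2\Big)^{1/2}\le2\delta N_0\|X\Pi\|_F.\tag{6}$$

Round $\bar U^\top\Theta_0,\Theta_1,\dots,\Theta_{K-1}$ to the nets, one matrix at a time. This gives a candidate whose logits $L'$ satisfy $\|L'-L(XP_{\bar V})\|_F\le KR^{K-1}\delta\|X\Pi\|_F$. Since $\Pi$ has rank at most $(J+1)h$,
$$\frac1n\sum_{i\in\mathcal I}\|L_i-L_i'\|\le c_3\delta\,\frac{\|X\|}{\sqrt n}.$$

**Loss.** The event above and this candidate are determined by $X$ and the labels selected in step 1. Given these, every other label still has law $\eta(i)$. At such a node, predicting the largest entry of $L_i'$ has excess error at most
$$2\|\mathrm{softmax}(\beta L_i)-\mathrm{softmax}(\beta L_i')\|_\infty\le2\|L_i-L_i'\|.$$
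By (G2), $\mathbb E\|X\|\le2\sqrt n$. So the nodes of $\mathcal I$ contribute expected excess at most $4c_3\delta$. Labeled nodes incur no loss, and nodes that are not good contribute at most $\gamma$. Validation adds at most $2\delta$, and failure of the event adds at most $J\delta$. Altogether
$$\mathbb E\,l\le l^*+\gamma+(4c_3+2+J)\delta=l^*+\gamma+\epsilon.$$

**Two layers.** For large enough $c_0$, a graph with $c_0d$ good nodes has a common type. Let $V$ be its subspace, and let $\phi$ be as in the proof of Lemma 1. If every row of the patch equals $z$, then $L_o=(S^2\mathbf 1)_o\,\phi(z)$, and $(S^2\mathbf 1)_o\ge(\Delta+1)^{-2}$. Hence $\operatorname{err}(V)<\delta$ implies
$$\|\phi(z)-\phi(P_Vz)\|\le\delta(\Delta+1)^2\sqrt{N_0}\,\|z\|\le\delta N_0\|z\|.$$
Apply this to the rows of $SX\Pi$ and of $SXP_{\bar V}$. Since $L=S\phi(SX)$ and $\|S\|\le1$, we obtain (6) with $\mathcal I=[n]$. The rest of the argument is unchanged, and the term $\gamma$ does not arise. ∎

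## B Proof of Theorem 2

Take $c_1\ge1$. If $d<\log n$, then $\lambda>1/2$ and there is nothing to prove. Otherwise (G3) shows that, with probability at least $1-1/n$,
$$\big|\langle x_u,x_v\rangle/d-\mathbf 1[u=v]\big|\le\nu:=c\sqrt{(\log n)/d}\qquad\text{for all }u,v,\tag{7}$$
where $c\ge1$ is an absolute constant. Fix such an $X$. All expectations below are conditional on it. Put $c_1=2c(\Delta+1)^K$ and $\mu=2(\Delta+1)^K\nu$. The hypothesis $\lambda\le1/2$ implies $(D+1)^2\mu<1$.

**Whitening.** Let $X_i$ consist of the rows indexed by $B_K(i)$, and put $\Gamma_{ij}=X_iX_j^\top/d$. By (7), $\Gamma_{ii}\succeq I/2$, and $\|\Gamma_{ij}\|\le\mu/2$ whenever $i$ and $j$ are at distance above $2K$. So each $\zeta_i=\Gamma_{ii}^{-1/2}X_i\Omega$ is a standard Gaussian matrix with two columns. For such distant $i$ and $j$, the cross-covariance of $\zeta_i$ and $\zeta_j$ has norm at most $\mu$. Given $\Omega$, the label $y_i$ has mean $F_i(\zeta_i)=\tanh(\beta f_i)$.

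**Symmetry.** Regard the rows of $\zeta_i$ as complex numbers, and rotate all of them by $\pi/k$. This preserves their law. It changes the sign of $\varphi$ in (3), and hence the sign of $F_i$. A monomial of degree below $k$ in the rows and their conjugates is multiplied by $e^{\mathrm i\pi s/k}$ with $|s|<k$, which is never $-1$. Thus $F_i$ is orthogonal to all polynomials of degree below $k$.

**Products.** Take $p$ scattered nodes, with $2\le p\le D+1$, and functions $g_j$ with $|g_j|\le1$. The joint covariance of their matrices $\zeta_j$ is $I+\Sigma$, where $\Sigma$ has zero diagonal blocks and $\|\Sigma\|\le s:=p\mu<1$. Write
$$\zeta=\sqrt s\,\zeta'+\sqrt{1-s}\,\zeta'',$$
where $\zeta'$ has covariance $I+\Sigma/s$ and $\zeta''$ is an independent standard Gaussian. Each block of $\zeta'$ is standard. Integrating out $\zeta''$, and then using Hölder's inequality and (G4), we get
$$\Big|\mathbb E\prod_jg_j(\zeta_j)\Big|=\Big|\mathbb E\prod_j(\mathsf O_{\sqrt s}\,g_j)(\zeta_j')\Big|\le\prod_j\|\mathsf O_{\sqrt s}\,g_j\|_{L^p}\le\prod_j\|\mathsf O_{\sqrt{s(p-1)}}\,g_j\|_{L^2}.$$
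Every factor on the right is at most $1$. A factor with $g_j=F_j$ is at most $((D+1)^2\mu)^{k/2}$.

Let $g=1$, or let $g$ be a function of $\zeta_i$ bounded by $1$, where $i$ is at distance above $2K$ from $\mathbf s$. The product bound, together with $\mathbb EF_j=0$, gives
$$\sum_{\mathbf t\subseteq\mathbf s,\ 1\le|\mathbf t|\le D}\Big(\mathbb E\Big[g\prod_{j\in\mathbf t}F_j\Big]\Big)^2\le\sum_{r\ge1}b^r\big((D+1)^2\mu\big)^{kr}=\sum_{r\ge1}\lambda^r\le2\lambda.\tag{8}$$
The labels are independent given $\Omega$. So both claims follow from Cauchy–Schwarz, with $g=1$ and with $g=F_i$. ∎

**The Bayes error.** For even $k$ we have $\varphi(z)=\sum_{t<k}(-1)^t|\langle v_t,z\rangle|$. This has kinks along $k$ distinct lines, so it is not zero. If all rows of $X\Omega$ equal $z$, then $f_i=(S^K\mathbf 1)_i\,\varphi(z)$. Thus $f_i$ is a nonzero continuous function of $X_i\Omega$.

There are finitely many such functions, and the covariance of $X_i\Omega$ tends to the identity as $\nu\to0$. For fixed $\beta$, it follows that $\mathbb E|F_i|$ and $\mathbb E|F_i|-\mathbb EF_i^2$ are bounded below by a positive constant. The Bayes rule has correlation $\mathbb E|F_i|$ with $y_i$.

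**Random selection.** By a union bound over pairs, a uniform sample fails to be scattered with probability at most $b^2(\Delta+1)^{2K}/n$.

**Greedy K-Center.** On a cycle, the rows $s_i$ of $S^K$ are probability vectors of equal norm. By (7),
$$\Big|\,\|(S^KX)_i-(S^KX)_j\|^2/d-\|s_i-s_j\|^2\Big|\le4\nu.$$
The quantity $\|s_i-s_j\|^2$ equals $2\|s_i\|^2$ at graph distance above $2K$. Otherwise it is smaller by at least $2\cdot9^{-K}$. As $n>(4K+1)b$, some node is always at distance above $2K$ from all chosen centers. Once $4\nu<9^{-K}$, the farthest-point rule picks such a node.

**K-Medoids.** On $b$ disjoint triangles, the rows of $S^KX$ agree within each triangle and almost surely differ between triangles. An optimal solution has cost zero and takes one node from each. Let $i'$ be an unlabeled node with medoid $i$, so that $F_{i'}=F_i$. Apply (8) to $\mathbf s\setminus\{i\}$, with $g=F_i$ and with $g=F_i^2$. Cauchy–Schwarz gives
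$$|\mathbb E[y_{i'}\Phi]|\le\mathbb EF_i^2+2\sqrt\lambda.$$
Copying $y_i$ achieves correlation $\mathbb EF_i^2$, which is below $\mathbb E|F_i|$ by a constant.

## C Proof of Proposition 1

We may assume that $b\le d$. Put $F_i=\tanh(\beta f_i)$. Given $X$, $\theta$ and the algorithm's transcript, a label that was not requested has mean $F_i$. Therefore
$$1-2\,\mathbb E\,l\le\frac{2b}n+\mathbb E\,\frac{\langle\hat y,F\rangle}n.$$
Fix $X$ and the algorithm's random bits. There are at most $2^b$ possible outputs $\hat y$. For each of them, $\langle\hat y,F\rangle/n$ is an odd function of $\theta$ with Lipschitz constant at most $\|X\|/\sqrt n$. By (G2), the expected maximum over these outputs is at most $\|X\|\sqrt{2b\log2/(nd)}$. Averaging over $X$ and using $n\ge d$ gives
$$1-2\,\mathbb E\,l\le2b/d+2\sqrt{2b\log2/d}\le6\sqrt{b/d}.\qquad∎$$

## D Gaussian Inequalities

We use the following standard facts; see Vershynin (2018) and O'Donnell (2014, Chapter 11). Here $z$ and $z'$ are independent standard Gaussian vectors.

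**(G1) Stein's identity.** If $g$ is Lipschitz, then $\mathbb E[g(z)z]=\mathbb E\nabla g(z)$.

**(G2) Concentration.** If $g_1,\dots,g_r$ are $a$-Lipschitz with mean zero, then $\mathbb E\max_jg_j(z)\le a\sqrt{2\log r}$. An $n\times d$ standard Gaussian matrix satisfies $\mathbb E\|X\|\le\sqrt n+\sqrt d$.

**(G3) Bernstein's inequality.** The average of $m$ independent centered variables with sub-exponential norm at most $a$ exceeds $t$ in absolute value with probability at most $2\exp(-cm\min\{t^2/a^2,t/a\})$, where $c>0$ is absolute.

**(G4) Noise operator and hypercontractivity.** For $\rho\in[0,1]$, let $(\mathsf O_\rho g)(z)=\mathbb E_{z'}\,g(\rho z+\sqrt{1-\rho^2}\,z')$. This operator multiplies the degree-$j$ Hermite component of $g$ by $\rho^j$. In particular $\mathbb E[g\,\mathsf O_\rho g]\ge0$. For $p\ge2$, we have $\|\mathsf O_{1/\sqrt{p-1}}\,g\|_{L^p}\le\|g\|_{L^2}$.
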